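\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\pf}[1]{\noindent\textit{#1}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\title{Genuine and spurious asymmetry in incomplete cell lineage data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry tests for incomplete cell lineages assume that cells go missing independently of the measured characteristic. This assumption is removed, and it is asked when an asymmetric bifurcating autoregressive process on a two-type Galton-Watson tree has exactly the law of the visible part of a symmetric process. A sharp threshold is obtained for distinct slopes $b_0$, $b_1$ and noise tails of order $\exp(-|x|^r)$. If $|b_0|^r+|b_1|^r>1$, the asymmetry is detected on any surviving tree, however slowly it grows, by an explicit test whose level holds for all symmetric processes and all missing data mechanisms. If $|b_0|^r+|b_1|^r<1$, exact imitations are constructed for supercritical observation laws. The boundary case is settled, and a necessary and sufficient condition is given when sisters are lost together. With Gaussian noise, the model previously fitted to Escherichia coli data is shown to be the visible part of a symmetric bifurcating autoregressive process.
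\end{abstract}

\section{Introduction}
\label{s:intro}
Filming a colony of dividing cells yields a binary genealogy with a measurement, such as a growth rate, at each node. The bifurcating autoregressive (BAR) process of \citet{CS86} describes how this measurement passes from a mother to her two daughters. Motivated by the experiments of \citet{SMT05} on aging in Escherichia coli, \citet{Guy07} gave different coefficients to the two daughters and tested their equality. Real genealogies have gaps, which were modeled by Galton-Watson (GW) trees in \citet{DM10} and \citet{SGM11,SGM12}. In all these models, the probability that a cell is missing does not depend on the measurements.

\citet{SGM14} pooled the 94 genealogies of \citet{SMT05} in a coupled BAR-GW model and found two asymmetries. The first is in the BAR coefficients and is interpreted as aging. The second is in the reproduction law of the GW tree, and is given no biological meaning because most gaps come from recording difficulties. The two findings are kept apart by their assumption (H.4), that the observation process is independent of the growth rates. Yet a recording that is sensitive to the type of a cell may be sensitive to its growth as well. Could the first asymmetry then be an artefact too?

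We study this question with no assumption on the missing data mechanism. One might expect that nothing can be tested in such generality, or that the answer is always governed by the amount of missing data. Neither is true. Suppose that the noise is Gaussian and that the slopes differ. If $b_0^2+b_1^2\geq1$, no symmetric process can account for the data, however small $b_0-b_1$ is and however close to critical the observed tree is, and one surviving tree is enough to establish this. If $b_0^2+b_1^2<1$, the asymmetry can be imitated exactly on slightly supercritical trees. Near a symmetric model in this region, a rate of missing data proportional to the asymmetry suffices. For other noises, the exponent $2$ is replaced by the tail exponent.

To our knowledge, this problem has not been considered for lineage data. Inference under unrestricted missingness is classical for independent samples, see \citet{Man03}. The closest work is \citet{MVB24}, who characterize the laws obtained by hiding coordinates of a given distribution, relate them to rejection sampling in dimension one, and use tails to estimate Gaussian means and regression coefficients. In our setting the hidden law is unknown, and the loss of one observation removes all its descendants. Overcoming selection through extreme regressors is known in econometrics as identification at infinity \citep{Cha86}. Our test combines this idea with e-values for group invariance \citep{Kon23} and the context-tree weighting of \citet{WST95}. Large values of Gaussian BAR processes were studied for their own sake by \citet{BB21}.

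Section~\ref{s:methodo} explains the approach and Section~\ref{s:model} introduces the models. The test and the main results are in Section~\ref{s:inference}, and they are applied to the published E. coli estimates in Section~\ref{s:data}. The appendix contains the precise assumptions and all the proofs.

\section{Methodology}
\label{s:methodo}
To exclude every symmetric explanation, we use nonnegative statistics with two properties. They can only increase when missing cells are restored, and on a complete tree their average over all exchanges of sister subtrees is at most one. Their expectation under symmetry is then at most one, whatever caused the gaps.

To produce a symmetric explanation, we use recursive rejection sampling. The subtree issued from a cell of value $x$ is accepted with some probability $1/V(x)$, and follows the asymmetric model when it is accepted. Rejected subtrees are declared missing. The task is to find a function $V$ that makes this consistent from one generation to the next.

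The following heuristic, which is not used in the proofs, indicates where the two methods meet. Define $\alpha$ by $|b_0|^\alpha+|b_1|^\alpha=1$. A large value $x$ stands out from the noise in about $|x|^\alpha$ descendants. When $b_0\neq b_1$, each of them reveals its type through the ratio of its value to that of its mother. A symmetric process puts all these cells in the right places with a probability exponentially small in $|x|^\alpha$, while the noise produces $x$ with a probability exponentially small in $|x|^r$. Imitation should thus be possible for $\alpha<r$ and impossible for $\alpha>r$.

\section{Model}
\label{s:model}
The data consist of $m\geq1$ genealogies. We describe one of them and omit its index. Cells are labelled by $\dT=\{1,2,\ldots\}$. The daughters of $k$ are $2k$, of type $0$, and $2k+1$, of type $1$. We write $|k|$ for the generation of $k$, with $|1|=0$, and set $\dG_n=\{k:|k|=n\}$ and $\dT_n=\{k:|k|\leq n\}$.

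\subsection{Bifurcating autoregressive model}
The characteristics satisfy
\begin{equation}\label{bar}
X_{2k+i}=a_i+b_iX_k+\veps_{2k+i},\qquad k\geq1,\quad i\in\{0,1\}.
\end{equation}
The pairs $(\veps_{2k},\veps_{2k+1})$ are i.i.d., independent of $X_1$, and have a density $f$. Given $X_k=x$, the pair of daughters thus has density
$$K(x;y,z)=f(y-a_0-b_0x,\ z-a_1-b_1x).$$
Assumptions (A.1--2) of Appendix~\ref{s:apxA} say that $|b_i|<1$ and that $-\log f(e)$ is of order $|e|^r$ at infinity, for some $r>0$. Gaussian noise has $r=2$ and Laplace noise has $r=1$. Set
$$\beta=|b_0|^r+|b_1|^r.$$
We say that inheritance is \emph{strong} if $\beta>1$, or if $\beta=1$ and $r>1$. Otherwise it is \emph{weak}.

\subsection{Observation process}
An \emph{observation process} is any random family $\delta\in\{0,1\}^{\dT}$ with $\delta_1=1$ and $\delta_{2k+i}\leq\delta_k$. Cell $k$ is observed if $\delta_k=1$. The \emph{visible part} of $X$ is $Y=(\delta_k,\delta_kX_k)_{k\in\dT}$.

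In the \emph{BAR-GW model} of \citet{SGM14}, the $m$ genealogies are i.i.d., $X$ follows (\ref{bar}), and $\delta$ is a two-type GW tree independent of $X$. An observed cell $k$ of type $i$ has $(\delta_{2k},\delta_{2k+1})=l$ with probability $p^{(i)}(l)$, for $l=(l_0,l_1)\in\{0,1\}^2$. We denote by $\pi$ the dominant eigenvalue of the mean matrix and by $\overline{\cE}$ the event that at least one observed tree is infinite. Assumption (A.3) is that $\pi>1$ and that both $p^{(i)}(1,1)$ are positive.

\subsection{Symmetry hypothesis}
A real process indexed by $\dT$ is \emph{symmetric} if its law is invariant under all automorphisms of the rooted binary tree. A bifurcating Markov chain is symmetric as soon as the two daughters are exchangeable given their mother. The definition also allows long memory, hidden states and colony effects. Our null hypothesis is the following.
\begin{itemize}
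\item $\bs{H_0}$: each genealogy is the visible part of a symmetric process $X$ through an observation process $\delta$.
\end{itemize}
The dependence between $\delta$ and $X$ is arbitrary, and so is the dependence between genealogies.

A BAR-GW model is \emph{imitable} if its visible part has exactly the law of the visible part of some symmetric process, which is then said to \emph{imitate} it. Against an imitable model, no test of $\bs{H_0}$ has a power larger than its level, whatever the numbers of trees and generations.

\section{Inference}
\label{s:inference}
\subsection{Test statistic}
To a unit vector $u=(u_0,u_1)$ of $\dR^2$ we associate a rule for guessing the type of a cell of value $y$ whose mother has value $x$. The guess is $1$ if $x(u_0x+u_1y)>0$, and $0$ otherwise. A cell $k\geq2$ is \emph{matched} if it is observed and its type is guessed correctly. Let $N_{k,L}(u)$ be the number of descending paths of length $L$ from $k$ whose $L$ cells after $k$ are all matched. In particular $N_{k,0}(u)=1$, even if $k$ is missing.

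Set $w_L=1/((L+1)(L+2))$, so that $\sum_{L\geq0}w_L=1$. For $k\in\dT_n$, define
\begin{equation}\label{defS}
E_{k,n}(u)=\sum_{L=0}^{n-|k|}w_LN_{k,L}(u),\qquad
S_{k,n}(u)=\frac{E_{k,n}(u)+S_{2k,n}(u)S_{2k+1,n}(u)}{2},
\end{equation}
starting from $S_{k,n}=0$ on $\dG_{n+1}$. The statistic $S_n$ is the average of $S_{1,n}(u)$ over the $m$ genealogies and over $u$ uniform on the unit circle. It depends only on the data up to generation $n$, and requires no knowledge of the parameters or of $r$.

\begin{theorem}\label{th:test}
Under $\bs{H_0}$, for all $\epsilon>0$,
$$\dP\Big(\sup_{n\geq0}S_n\geq1/\epsilon\Big)\leq\epsilon.$$
In a BAR-GW model satisfying \emph{(A.1--3)}, with $b_0\neq b_1$ and strong inheritance,
$$\lim_{n\to\infty}\frac1n\log S_n=+\infty\qquad\text{almost surely on }\overline{\cE}.$$
\end{theorem}

The proof uses only the lower bound on $f$ and a moment of order $2r$. For Student noise, one may therefore take $r$ arbitrarily small, and any two distinct nonzero slopes are detected.

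\subsection{Imitation and sharpness of the threshold}
Set $q(l)=\max\{p^{(0)}(l),p^{(1)}(l)\}$ and $\overline\pi=2q(1,1)+q(1,0)+q(0,1)$. When $p^{(0)}=p^{(1)}$, one has $\overline\pi=\pi$.

\begin{theorem}\label{th:weak}
Fix BAR coefficients and a noise satisfying \emph{(A.1--2)}, with weak inheritance. For all $x_0>0$ and $q_0\in(0,1]$, there exists $\eta>0$ such that the BAR-GW model is imitated by a symmetric bifurcating Markov chain whenever $|X_1|\leq x_0$, $q(1,1)\geq q_0$ and $\overline\pi\leq1+\eta$.
\end{theorem}

The asymmetry is not assumed to be small here. The theorem covers the supercritical laws $p^{(i)}(1,1)=1-p^{(i)}(0,0)=(1+\eta)/2$ for small $\eta$. On the other hand, Theorem~\ref{th:test} shows that $\sup_nS_n$ is almost surely finite in an imitable model. This gives the following dichotomy.

\begin{cor}\label{cor}
Assume \emph{(A.1--2)}, that $X_1$ is bounded and that $b_0\neq b_1$. The model is imitable for some GW law satisfying \emph{(A.3)} if and only if
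$$|b_0|^r+|b_1|^r<1,\qquad\text{or}\qquad |b_0|^r+|b_1|^r=1\ \text{ and }\ r\leq1.$$
\end{cor}

For Gaussian noise and a small asymmetry, few missing data are needed, and the hidden process can itself be a BAR process.

\begin{theorem}\label{th:gauss}
Fix $x_0>0$, real numbers $a$ and $b$ with $2b^2<1$, and a positive definite $2\times2$ matrix $\Sigma_*$ with equal diagonal entries. There exists a constant $C$ such that the following holds for all small enough $\eta>0$. Every BAR-GW model with noise $\mathcal N(0,\Sigma)$ such that $|X_1|\leq x_0$ and, for $i\in\{0,1\}$,
$$|a_i-a|\leq\eta,\qquad|b_i-b|\leq\eta,\qquad\|\Sigma-\Sigma_*\|\leq\eta,\qquad p^{(i)}(0,0)\geq C\eta,$$
is imitated by a symmetric Gaussian BAR process with parameters within $C\eta$ of $(a,b,\Sigma_*)$.
\end{theorem}

Thus, for every fixed GW law satisfying (A.3) with both $p^{(i)}(0,0)>0$, small differences of slopes around $b$ are imitable if $2b^2<1$ and detected if $2b^2>1$. The value $2b^2=1$ also separates the fluctuation regimes on the \emph{complete} binary tree, see \citet{BD22}. By analogy one might have expected $\pi b^2=1$ on the observed tree, but the threshold does not depend on $\pi$.

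The observation processes in these imitations look ahead, in the sense that a cell may be discarded because of its progeny. This is possible when lineages are selected after the film has been recorded. Proposition~\ref{prop:ahead} shows that it cannot be avoided for distinct nonzero slopes.

\subsection{Exact criterion when sisters are lost together}
Set $\overline K(x;y,z)=\max\{K(x;y,z),K(x;z,y)\}$. For $s\in(0,1]$, let $V_0=1$ and
\begin{equation}\label{defV}
V_{n+1}(x)=\max\Big\{1,\ s\iint\overline K(x;y,z)V_n(y)V_n(z)\,dy\,dz\Big\}.
\end{equation}
By induction, these functions are bounded and nondecreasing in $n$. Let $V_\infty\leq+\infty$ be their limit.

\begin{theorem}\label{th:pair}
Suppose that $p^{(i)}(1,1)=1-p^{(i)}(0,0)=s$ for both types. The BAR-GW model is imitable if and only if $V_\infty(X_1)=1$ almost surely, and it is then imitated by a symmetric bifurcating Markov chain. If $b_0=b_1$, the condition reduces to
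$$s(1+d)\leq1,$$
where $d$ is the total variation distance between the laws of $(a_0+\veps_2,a_1+\veps_3)$ and $(a_1+\veps_3,a_0+\veps_2)$.
\end{theorem}

As $d<1$ under (A.2), a difference of intercepts alone is imitable for some supercritical law, however strong the inheritance. The condition $b_0\neq b_1$ is therefore needed in Corollary~\ref{cor}.

\section{Data analysis}
\label{s:data}
The first row of Table~\ref{tab} recalls the estimates of \citet{SGM14} for the E. coli growth rates. Their test rejects $(a_0,b_0)=(a_1,b_1)$ with a p-value of $10^{-5}$. They estimate $p^{(0)}(0,0)$ and $p^{(1)}(0,0)$ at $0.35579$ and $0.35611$. Since $b_0^2+b_1^2\simeq0.44$, inheritance is weak for Gaussian noise.

\begin{table}[h]
\centering\small
\begin{tabular}{lccccccc}
\hline\noalign{\smallskip}
&$a_0$&$b_0$&$a_1$&$b_1$&$10^5\sigma_0^2$&$10^5\sigma_1^2$&$10^5\rho$\\
\hline\noalign{\smallskip}
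fitted model&0.0203&0.4615&0.0195&0.4782&2.28&1.34&0.48\\
imitation&0.0199&0.46985&0.0199&0.46985&2.46&2.46&0.58\\
\hline
\end{tabular}
\caption{Coefficients, noise variances $\sigma_i^2$ and noise covariance $\rho$ of the two BAR processes.}
\label{tab}
\end{table}

\begin{proposition}\label{prop:coli}
Consider the Gaussian BAR-GW model given by the first row of Table~\ref{tab}, with $X_1\in[0.025,0.050]$ and any GW law such that $p^{(i)}(0,0)\geq0.35$ for both types. It is imitated by the symmetric Gaussian BAR process given by the second row.
\end{proposition}

The imitation reproduces the whole law of the data, including the unequal coefficients, the unequal variances and the asymmetric GW law. No goodness-of-fit check can tell it from the fitted model.

This is not evidence against aging. Our mechanism is artificial, and knowledge of the experiment may rule it out. For instance, some gaps only reflect the end of a film. The proposition shows that, in the fitted Gaussian model, some assumption on the gaps is indispensable and that more data of the same kind cannot replace it.

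\section{Conclusion}
When gaps may depend on the measurements, a difference of slopes is detectable for all supercritical observation laws satisfying (A.3) if and only if inheritance is strong. The threshold involves only the slopes and the tail exponent of the noise.

Our test owes its consistency to rare large values, and we make no claim about its power on nine generations. Below the threshold, we have determined the exact set of imitable models only when sisters are lost together. For a general two-type law, our conditions are sufficient and the exact boundary remains open.

\appendix
\section{Technical assumptions and notation}
\label{s:apxA}
\subsection{Assumptions}
\begin{description}
\item[(A.1)] $\max\{|b_0|,|b_1|\}<1$.
\item[(A.2)] There exist $r>0$ and $C_0>0$ such that, for all $e\in\dR^2$,
$$C_0^{-1}\exp(-C_0|e|^r)\leq f(e)\leq C_0\exp(-|e|^r/C_0).$$
\item[(A.3)] $p_*=\min\{p^{(0)}(1,1),p^{(1)}(1,1)\}>0$ and $\pi>1$.
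\end{description}
Under (A.1), the inequality $\beta\geq1$ forces $b_*=\min\{|b_0|,|b_1|\}>0$.

\subsection{Trees and extinction}
Let $\dP_{x,i}$ be the law of one BAR-GW genealogy whose ancestor has value $x$ and reproduces with law $p^{(i)}$. We drop $i$ when it plays no role. Let $\dG_n^*$ be the set of observed cells in $\dG_n$. Under (A.3), the mean matrix has positive entries and the numbers of offspring are bounded. For either initial type, non-extinction then has positive probability and, by \citet{KS66},
\begin{equation}\label{KS}
\pi^{-n}|\dG_n^*|\ \text{ has a positive finite limit a.s. on non-extinction.}
\end{equation}

A \emph{proper tree} is a finite set $\tau\subset\dT$ that contains $1$, and contains the mother and the sister of each of its other cells. Its set of leaves is denoted by $\partial\tau$, and its remaining cells are called internal. It has $|\partial\tau|-1$ internal cells, so that $|\tau|=2|\partial\tau|-1$. Finally, set $B_1=1$ and $B_{2k+i}=b_iB_k$.

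\section{Level and consistency of the test}
\subsection{Level}
Expanding the recursion (\ref{defS}) gives
\begin{equation}\label{expand}
S_{1,n}(u)=\sum_{\tau\subset\dT_n}2^{-|\tau|}\prod_{k\in\partial\tau}E_{k,n}(u),
\end{equation}
where the sum is over proper trees. Hence $S_{1,n}(u)$ is nondecreasing in $n$. The total weight $z_n=\sum_{\tau\subset\dT_n}2^{-|\tau|}$ satisfies $z_0=1/2$ and $z_{n+1}=(1+z_n^2)/2$, so that $z_n\leq1$.

\begin{lemma}\label{lem:orbit}
Put arbitrary values on a complete, fully observed tree of height at least $L$ rooted at $k$, and move them by a uniform automorphism $g$ of this finite tree. Then $N_{k,L}(u)$ has mean $1$.
\end{lemma}
\pf{Proof} Let $v$ be one of the $2^L$ cells at distance $L$ below $k$. The original values on the path from $k$ to $v$ determine a word of $L$ guesses. They are moved to the path from $k$ to $g(v)$, which is counted in $N_{k,L}(u)$ if and only if its types spell this word. Since $g(v)$ is uniform, this has probability $2^{-L}$.\eop

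\pf{Proof of Theorem~\ref{th:test}, first part} Replacing $\delta$ by the constant $1$ can only increase each $N_{k,L}(u)$, so we may suppose that all cells are observed. Fix a proper tree $\tau\subset\dT_n$, and apply independent uniform automorphisms to the subtrees of $\dT_n$ rooted at its leaves. This preserves the law of $X$ on $\dT_n$. Given the original values, the resulting variables $E_{k,n}(u)$, $k\in\partial\tau$, are independent, and their means are at most $1$ by Lemma~\ref{lem:orbit}. Each product in (\ref{expand}) thus has expectation at most $1$, and $\dE[S_n]\leq1$. Monotone convergence gives $\dE[\sup_nS_n]\leq1$, and Markov's inequality concludes.\eop

\subsection{Preliminary results: descendants of large values}
When $b_0\neq b_1$, the set
$$U=\{u:\ u_0+u_1b_0<0<u_0+u_1b_1\}$$
is a nonempty open subset of the unit circle.

\begin{lemma}\label{lem:rich}
Assume \emph{(A.3)}, $b_0\neq b_1$ and $b_0b_1\neq0$, and let $u\in U$. There exists $c\in(0,1)$ such that, for every $L$, one can find $H_L$ with
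$$\dP_{x,i}\big(N_{1,L}(u)\geq c\pi^L\big)\geq c\qquad\text{for all }|x|\geq H_L\text{ and }i\in\{0,1\}.$$
\end{lemma}
\pf{Proof} By (\ref{KS}), for $c$ small enough the event $\{\inf_L\pi^{-L}|\dG_L^*|\geq c\}$ has probability at least $2c$ for both initial types. For a fixed realization of the noise, $X_k/x\to B_k\neq0$ as $|x|\to\infty$, hence
$$x^{-2}X_k(u_0X_k+u_1X_{2k+i})\longrightarrow B_k^2(u_0+u_1b_i).$$
The limit is negative for $i=0$ and positive for $i=1$. For $|x|$ large enough, all the guesses in $\dT_L$ are therefore correct with probability at least $1/2$. This event is independent of $\delta$ and implies $N_{1,L}(u)=|\dG_L^*|$.\eop

The next lemma is where strong inheritance is used. Its point is that $D$ does not depend on the level $H$.

\begin{lemma}\label{lem:plant}
Assume \emph{(A.1--3)} and strong inheritance. There exist a constant $D>0$ and proper trees $(\tau_M)_{M\geq2}$, with $M\leq|\partial\tau_M|\leq DM$ and height at most $D\log M$, that have the following property. For every $H>0$, if $M$ is large enough, then for all $|x|^r\leq M$ and $i\in\{0,1\}$,
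$$\dP_{x,i}\big(\delta_k=1\text{ and }|X_k|\geq H\text{ for all }k\in\partial\tau_M\big)\geq e^{-DM}.$$
\end{lemma}
\pf{Proof} Let $\alpha\geq r$ solve $|b_0|^\alpha+|b_1|^\alpha=1$. Let $\tau_M$ be the proper tree whose internal cells are those with $|B_k|^\alpha>1/M$. Its leaves satisfy
$$b_*^\alpha/M<|B_k|^\alpha\leq1/M.$$
Replacing a leaf by its two daughters preserves the sum of the $|B_k|^\alpha$ over the leaves, so this sum equals $1$ for every proper tree. Hence $M\leq|\partial\tau_M|\leq Mb_*^{-\alpha}$. Since $0<|b_i|<1$, the generations of all the leaves lie between two positive multiples of $\log M$.

For an integer $J\geq1$, define the target values
$$h_k=AB_k\min\{|k|/J,1\},\qquad A=(H+1)M^{1/\alpha}/b_*.$$
If $M$ is large enough, all the leaves have $|k|\geq J$, so that $|h_k|\geq H+1$ on $\partial\tau_M$. The increment $e_{2k+i}=h_{2k+i}-b_ih_k$ equals $AB_{2k+i}/J$ if $|k|<J$, and vanishes otherwise. Consequently,
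$$\sum_{k\geq2}|e_k|^r=\Big(\frac{H+1}{b_*}\Big)^rM^{r/\alpha}J^{-r}\sum_{\ell=1}^J\beta^\ell.$$
We choose $J$, independently of $M$, so that this sum is at most $M$ for large $M$. If $\beta>1$, then $r<\alpha$ and $J=1$ is suitable. If $\beta=1$ and $r>1$, the sum equals $((H+1)/b_*)^rJ^{1-r}M$ and a large $J$ is suitable.

Let $k$ be internal. Both daughters are within distance $1$ of their targets when their noise falls in a square of side $2$, centered at the point with coordinates $e_{2k+i}-a_i-b_i(X_k-h_k)$. By (A.2), the conditional probability of this event given $X_1,\ldots,X_{2k-1}$ is at least
$$\exp\big(-C_1(1+|X_k-h_k|^r+|e_{2k}|^r+|e_{2k+1}|^r)\big),$$
where $C_1$ depends only on $f$ and the BAR coefficients. We multiply these bounds over the internal cells, in increasing order. At the root, $|X_1-h_1|^r=|x|^r\leq M$. At the other cells, $|X_k-h_k|\leq1$ if the previous steps have succeeded. Thus $|X_k|\geq H$ at all the leaves with probability at least $\exp(-2C_1(|\partial\tau_M|+M))$. Independently, all the cells of $\tau_M$ are observed with probability at least $p_*^{|\partial\tau_M|}$. Neither bound involves $H$.\eop

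\subsection{Consistency}
\pf{Proof of Theorem~\ref{th:test}, second part} As $S_n$ is an average of $m$ nonnegative terms, it is enough to consider one genealogy on its own non-extinction set. We work conditionally on $X_1$. Fix $u\in U$, let $c$ be given by Lemma~\ref{lem:rich}, and fix $L$ so large that $cw_L\pi^L\geq4$. Set
$$D'=D(1+\log(1/c)),\qquad\gamma=\frac{\log\pi}{2D'},\qquad M_n=\lfloor\gamma n\rfloor.$$
Note that $\gamma$ does not depend on $L$. Call a cell $k\in\dG_n^*$ \emph{eligible} if $|X_k|^r\leq M_n$. Call it \emph{successful} if $N_{v,L}(u)\geq c\pi^L$ at every leaf $v$ of the copy of $\tau_{M_n}$ rooted at $k$.

We apply Lemma~\ref{lem:plant} with $H=H_L$, and then Lemma~\ref{lem:rich} at each leaf. For large $n$, given the genealogy up to generation $n$, the eligible cells are successful independently, each with probability at least
$$e^{-DM_n}c^{DM_n}=e^{-D'M_n}\geq\pi^{-n/2}.$$

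Next, we count the eligible cells. Iterating (\ref{bar}) and using (A.1) yields $\sup_k\dE|X_k|^{2r}<\infty$, so that $\sup_k\dP(|X_k|^r>M_n)=O(n^{-2})$. By Markov's inequality given $\delta$, the probability that more than half of the cells of $\dG_n^*$ are not eligible is $O(n^{-2})$. By the Borel-Cantelli lemma and (\ref{KS}), almost surely on non-extinction there are at least $\pi^{3n/4}$ eligible cells for all large $n$. The probability that there are so many and that none is successful is at most $\exp(-\pi^{n/4})$, which is summable. Almost surely on non-extinction, $\dG_n^*$ thus contains a successful cell for all large $n$.

Let $k$ be such a cell. Form a proper tree from the path joining $1$ to $k$, the $n$ sisters along this path, and the copy of $\tau_{M_n}$ rooted at $k$. It has $n+|\partial\tau_{M_n}|$ leaves, and its height is at most $2n-L$ for large $n$. Each of the $n$ sisters $v$ has $E_{v,2n}(u)\geq w_0=1/2$, and each other leaf has $E_{v,2n}(u)\geq cw_L\pi^L$. Keeping only this tree in (\ref{expand}), we obtain
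$$S_{1,2n}(u)\geq8^{-n}\big(cw_L\pi^L/4\big)^{M_n}.$$
It follows that
$$\liminf_{n\to\infty}\frac1n\log S_{1,2n}(u)\geq\gamma\log\big(cw_L\pi^L/4\big)-\log8.$$
The right-hand side tends to infinity with $L$. By monotonicity in $n$, we deduce that $n^{-1}\log S_{1,n}(u)\to\infty$ almost surely on non-extinction. By Fubini's theorem, almost surely on this set the convergence holds for almost every $u\in U$. Fatou's lemma then gives $e^{-tn}\int_US_{1,n}(u)\,du\to\infty$ for every $t>0$.\eop

Say that $\delta$ is \emph{non-anticipating} if, for all $n$, its restriction to $\dT_n$ is conditionally independent of $X$ given $(X_k)_{k\in\dT_n}$.

\begin{proposition}\label{prop:ahead}
Under \emph{(A.1--3)}, if $b_0\neq b_1$ and $b_0b_1\neq0$, no imitation has a non-anticipating observation process.
\end{proposition}
\pf{Proof} Let $u\in U$. In such an imitation, restoring the missing cells and applying Lemma~\ref{lem:orbit} below cell $2$ would give $\dE[N_{2,L}(u)\mid\delta_2,X_2]\leq1$. By Lemma~\ref{lem:rich}, this conditional expectation is at least $c^2\pi^L$ on the event $\{\delta_2=1,|X_2|\geq H_L\}$, which has positive probability. This is a contradiction for large $L$.\eop

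\section{Construction of the imitations}
\subsection{Preliminary result: rejection sampling on the tree}
For $l\in\{(1,1),(1,0),(0,1)\}$, let $K_l(x;dy,dz)$ be a probability kernel under which the coordinates retained by $l$ have the same law as under $K(x;\cdot)$. One possible choice is $K_l=K$. Let $R(x;dy,dz)$ be a probability kernel invariant under the exchange of $y$ and $z$. Let $\cX\subset\dR$ be a Borel set such that these four kernels are carried by $\cX^2$ for all $x\in\cX$. Unless stated otherwise, $\cX=\dR$.

\begin{lemma}\label{lem:reject}
Suppose that a Borel function $V:\cX\to[1,\infty)$ satisfies, for all $x\in\cX$ and $i\in\{0,1\}$,
\begin{equation}\label{dom}
V(x)R(x;dy,dz)\geq\sum_{l\neq(0,0)}p^{(i)}(l)\,V(y)^{l_0}V(z)^{l_1}K_l(x;dy,dz).
\end{equation}
If $X_1\in\cX$ and $V(X_1)=1$ almost surely, the BAR-GW model is imitated by the bifurcating Markov chain with kernel $R$ and the same initial law.
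\end{lemma}
\pf{Proof} Let $X$ now denote the chain with kernel $R$, which is symmetric. We construct randomized procedures $\Pi_{n,i}$ that read $(X_k)_{k\in\dT_n}$ and either reject, or accept and return a set of observed cells. Given $X_1=x\in\cX$, they will have two properties:
\begin{itemize}
\item the probability of acceptance is $1/V(x)$;
\item given acceptance, the visible part has the law of $(Y_k)_{k\in\dT_n}$ under $\dP_{x,i}$.
\end{itemize}
The procedure $\Pi_{0,i}$ accepts and returns $\{1\}$ with probability $1/V(X_1)$.

Suppose that $\Pi_{n,0}$ and $\Pi_{n,1}$ are constructed. Given $(X_1,X_2,X_3)=(x,y,z)$, the procedure $\Pi_{n+1,i}$ first selects at most one pattern $l\neq(0,0)$. The probability of selecting $l$ is the density at $(y,z)$ of the corresponding term of (\ref{dom}) with respect to $V(x)R(x;\cdot)$. These densities have jointly measurable versions with sum at most $1$. If $l_0=1$, we run $\Pi_{n,0}$ on the subtree of cell $2$. If $l_1=1$, we run $\Pi_{n,1}$ on the subtree of cell $3$, with independent randomization. If a pattern was selected and all these runs accept, we accept and return their outputs together with the root.

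By the branching property and the induction hypothesis, the runs accept with probability $V(y)^{-l_0}V(z)^{-l_1}$. The probability of accepting with pattern $l$ and daughters in $(dy,dz)$ is therefore
$$V(x)^{-1}p^{(i)}(l)K_l(x;dy,dz).$$
Given this event, the retained subtrees are independent and have the required laws. The total probability of these events is $(1-p^{(i)}(0,0))/V(x)$. On their complement, we accept and return $\{1\}$ with conditional probability
$$\frac{p^{(i)}(0,0)}{V(x)-1+p^{(i)}(0,0)}\in[0,1],$$
where $0/0=0$, and we reject otherwise. The pattern $(0,0)$ then has probability $p^{(i)}(0,0)/V(x)$, which completes the induction.

We now run $\Pi_{n,i}$ with $i$ the type of the ancestor. Since $V(X_1)=1$, it accepts almost surely. Let $\delta^{(n)}$ be the indicator of its output. The laws of $(X,\delta^{(n)})$ on $\dR^{\dT}\times\{0,1\}^{\dT}$ are tight, because the first marginal is fixed and the second factor is compact. Let $(X,\delta)$ be a subsequential limit in law. The constraints defining an observation process are closed, and the map $(X,\delta)\mapsto Y$ is continuous. Hence $\delta$ is an observation process, and the visible part has the BAR-GW law on every $\dT_n$.\eop

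\subsection{Weak inheritance}
\begin{lemma}\label{lem:drift}
Assume \emph{(A.1--2)} and weak inheritance, and let $x_0>0$. There exist $H\geq x_0^r$ and $x_1>0$ such that the functions
$$V(x)=\exp\big(\lambda(|x|^r-H)_+\big),\qquad\Psi(x)=\dE_x[V(X_2)V(X_3)]$$
satisfy $\Psi(x)\leq e^{-\lambda}V(x)$ for all $|x|\geq x_1$, provided $\lambda>0$ is small enough. Moreover, $\sup_{|x|\leq x_1}\Psi(x)\to1$ as $\lambda\to0$.
\end{lemma}
\pf{Proof} Set $\zeta=C_2(1+|\veps_2|^r+|\veps_3|^r)$. If $\beta<1$, fix $\beta'\in(\beta,1)$ and take $C_2$ so large that, for all $x$,
$$|X_2|^r+|X_3|^r\leq\beta'|x|^r+\zeta.$$
If $\beta=1$ and $r\leq1$, subadditivity gives $|X_{2+i}|^r\leq|b_i|^r|x|^r+|a_i+\veps_{2+i}|^r$, and we take $C_2$ so large that $\sum_i|a_i+\veps_{2+i}|^r\leq\zeta$.

Let $H=\max\{x_0^r,\dE[\zeta]+2\}$ and $\varphi(x)=(|x|^r-H)_+$. Define $x_1$ by $x_1^r=2H/(1-\beta')$ in the first case and by $x_1^r=H/b_*^r$ in the second. In both cases, for $|x|\geq x_1$,
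$$\varphi(X_2)+\varphi(X_3)\leq|x|^r-2H+\zeta=\varphi(x)-H+\zeta.$$
By (A.2), $\dE[e^{\lambda\zeta}]=1+\lambda\dE[\zeta]+o(\lambda)$, which is at most $e^{\lambda(H-1)}$ for small $\lambda$. This proves the first claim. The second follows from $1\leq\Psi(x)\leq e^{\lambda|x|^r}\dE[e^{\lambda\zeta}]$.\eop

\pf{Proof of Theorem~\ref{th:weak}} Take $K_{(1,1)}=K$. Let $K_{(1,0)}(x;\cdot)$ and $K_{(0,1)}(x;\cdot)$ be the laws of $(X_2,X_2)$ and $(X_3,X_3)$ under $\dP_x$. With $V$ as in Lemma~\ref{lem:drift}, the measure
\begin{align*}
\nu_x(dy,dz)={}&q(1,1)V(y)V(z)\overline K(x;y,z)\,dy\,dz\\
&+q(1,0)V(y)K_{(1,0)}(x;dy,dz)+q(0,1)V(z)K_{(0,1)}(x;dy,dz)
\end{align*}
is invariant under the exchange of $y$ and $z$, and dominates the right-hand side of (\ref{dom}). Set $R(x;\cdot)=\nu_x/\nu_x(\dR^2)$. As $V=1$ on $[-x_0,x_0]$, Lemma~\ref{lem:reject} applies as soon as $\nu_x(\dR^2)\leq V(x)$ for all $x$.

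Let $\omega(x)=\iint\min\{K(x;y,z),K(x;z,y)\}\,dy\,dz$. Writing the maximum of two numbers as their sum minus their minimum, and using $V\geq1$, we get
$$\nu_x(\dR^2)\leq\overline\pi\,\Psi(x)-q_0\,\omega(x).$$
By the lower bound in (A.2), the number $t=\frac14q_0\inf_{|x|\leq x_1}\omega(x)$ belongs to $(0,1/4]$. Choose $\lambda$ so small that Lemma~\ref{lem:drift} holds and $\Psi\leq1+t$ on $[-x_1,x_1]$. Set $\eta=\min\{t,e^\lambda-1\}$, and suppose that $\overline\pi\leq1+\eta$. For $|x|\geq x_1$, the mass of $\nu_x$ is at most $(1+\eta)e^{-\lambda}V(x)\leq V(x)$. For $|x|\leq x_1$, it is at most $(1+t)^2-4t\leq1\leq V(x)$.\eop

\subsection{Gaussian imitations}
Suppose that the noise is $\mathcal N(0,\Sigma)$. Set $\bs a=(a_0,a_1)^t$, $\bs b=(b_0,b_1)^t$, $\bs v=(1,-1)^t$ and
$$\Delta(x)=\tfrac12\big(a_0-a_1+(b_0-b_1)x\big).$$
We write $\succeq$ for the usual order on symmetric matrices.

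\begin{lemma}\label{lem:gauss}
Let $\Sigma'$ be a symmetric matrix with equal diagonal entries. Suppose that $\mu>0$, $\chi>0$, $0<\lambda<\kappa$ and $s\in(0,1]$ satisfy
\begin{equation}\label{mat}
\Sigma'\succeq(1+\mu)\Sigma+\chi\bs v\bs v^t,\qquad\frac{\mu}{1+\mu}\Sigma^{-1}\succeq\kappa\bs I_2,
\end{equation}
and, for all $x\in\dR$,
\begin{equation}\label{quad}
\lambda(x^2-x_0^2)-\frac{\lambda\kappa}{\kappa-\lambda}|\bs a+\bs bx|^2-\frac{\Delta(x)^2}{\chi}\geq\log\frac{s^2\det\Sigma'}{\det\Sigma}.
\end{equation}
If $|X_1|\leq x_0$ and $p^{(i)}(0,0)\geq1-s$ for both types, the model is imitated by the symmetric BAR process with intercept $(a_0+a_1)/2$, slope $(b_0+b_1)/2$ and noise $\mathcal N(0,\Sigma')$.
\end{lemma}
\pf{Proof} Let $R(x;y,z)$ be the transition density of this symmetric process, and set $V(x)=\exp(\lambda(x^2-x_0^2)_+/2)$. Write $(y,z)^t=\bs a+\bs bx+e$. The residual of $(y,z)$ in the symmetric model is $e'=e+\Delta(x)\bs v$. By the first condition in (\ref{mat}),
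$$(e')^t(\Sigma')^{-1}e'=\sup_{\xi\in\dR^2}\big(2\xi^te'-\xi^t\Sigma'\xi\big)\leq\frac{e^t\Sigma^{-1}e}{1+\mu}+\frac{\Delta(x)^2}{\chi}.$$
Using the second condition and the bounds $\lambda(x^2-x_0^2)\leq2\log V(x)\leq\lambda x^2$, we obtain
$$2\log\frac{V(x)R(x;y,z)}{V(y)V(z)K(x;y,z)}\geq\lambda(x^2-x_0^2)+\kappa|e|^2-\lambda|\bs a+\bs bx+e|^2-\frac{\Delta(x)^2}{\chi}-\log\frac{\det\Sigma'}{\det\Sigma}.$$
The minimum over $e$ of the two terms containing $e$ is $-\lambda\kappa|\bs a+\bs bx|^2/(\kappa-\lambda)$. By (\ref{quad}), the right-hand side is thus at least $2\log s$. This gives (\ref{dom}) with $K_l=K$, and Lemma~\ref{lem:reject} applies.\eop

\pf{Proof of Theorem~\ref{th:gauss}} The implied constants below depend only on $a$, $b$, $\Sigma_*$ and $x_0$. Choose $c\in(0,1)$ with $2b^2<(1-c)^2$. For small $\eta$ and all $x$,
$$|\bs a+\bs bx|^2\leq(1-c)^2x^2+O(1),\qquad\Delta(x)^2\leq2\eta^2(1+x^2).$$
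Take
$$\mu=\eta,\qquad\kappa=\frac{\eta}{2\|\Sigma_*\|},\qquad\lambda=c\kappa,\qquad\chi=\frac{2\eta^2}{c\lambda},$$
where $\|\cdot\|$ is the operator norm. These four numbers are of order $\eta$, so (\ref{mat}) holds for small $\eta$ with $\Sigma'=(1+C_3\eta)\Sigma_*$ and a large enough constant $C_3$. The left-hand side of (\ref{quad}) is at least
$$\lambda x^2-\lambda(1-c)x^2-c\lambda x^2-O(\eta)=-O(\eta).$$
With $s=1-C\eta$, the right-hand side is at most $-2C\eta+O(\eta)$. Lemma~\ref{lem:gauss} therefore applies if $C$ is large enough.\eop

\pf{Proof of Proposition~\ref{prop:coli}} We apply the change of units $x\mapsto1000(x-0.0375)$ to all the cells, which affects neither symmetry nor imitation. It gives $x_0=12.5$ and
$$\bs a=\begin{pmatrix}0.10625\\-0.0675\end{pmatrix},\quad
\bs b=\begin{pmatrix}0.4615\\0.4782\end{pmatrix},\quad
\Sigma=\begin{pmatrix}22.8&4.8\\4.8&13.4\end{pmatrix},\quad
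\Sigma'=\begin{pmatrix}24.6&5.8\\5.8&24.6\end{pmatrix}.$$
We use Lemma~\ref{lem:gauss} with $\mu=1/20$, $\chi=1/2$, $\kappa=1/525$, $\lambda=1/1575$ and $s=0.65$. The matrix
$$\Sigma'-(1+\mu)\Sigma-\chi\bs v\bs v^t=\begin{pmatrix}0.16&1.26\\1.26&10.03\end{pmatrix}$$
has determinant $0.0172>0$, and the largest eigenvalue of $\Sigma$ is $18.1+\sqrt{45.13}<25$. Hence (\ref{mat}) holds. The left-hand side of (\ref{quad}) equals
$$\frac{x^2-156.25}{1575}-\frac{|\bs a+\bs bx|^2}{1050}-2(0.086875-0.00835x)^2.$$
Expanding the squares shows that it is at least
$$7.4\cdot10^{-5}x^2-2.9\cdot10^{-3}|x|-0.115\geq-0.144.$$
The right-hand side of (\ref{quad}) is $\log(0.4225\times571.52/282.48)<-0.156$.\eop

\subsection{Exact criterion}
\pf{Proof of Theorem~\ref{th:pair}} Suppose first that $V_\infty(X_1)=1$ almost surely, and let $\cX=\{V_\infty<\infty\}$. Monotone convergence in (\ref{defV}) gives
$$s\iint\overline K(x;y,z)V_\infty(y)V_\infty(z)\,dy\,dz\leq V_\infty(x).$$
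For $x\in\cX$, it follows that $\overline K(x;\cdot)$ is carried by $\cX^2$, and that the integrand can be normalized into a symmetric probability density $R(x;\cdot)$. Then (\ref{dom}) holds with $V=V_\infty$ and $K_l=K$, and Lemma~\ref{lem:reject} provides the imitation.

For the converse, let $\mathcal D(x)$ be the set of pairs $(y,z)$ such that either $K(x;y,z)>K(x;z,y)$, or these two numbers are equal and $y<z$. This set and its mirror image partition the plane minus the diagonal, and $K=\overline K$ on $\mathcal D(x)$. We define functions $F_n$ of the visible part recursively. Set $F_0=1$. Set $F_{n+1}=1$ if $V_{n+1}(X_1)=1$, and otherwise
$$F_{n+1}=2\,\delta_2\delta_3\,\bs 1_{\mathcal D(X_1)}(X_2,X_3)\,F_n^{(2)}F_n^{(3)},$$
where $F_n^{(k)}$ is $F_n$ evaluated on the subtree rooted at $k$.

In the BAR-GW model, $\dE_x[F_n]=V_n(x)$ by induction. Indeed, if $V_{n+1}(x)>1$, then
$$\dE_x[F_{n+1}]=2s\iint_{\mathcal D(x)}K(x;y,z)V_n(y)V_n(z)\,dy\,dz=V_{n+1}(x).$$
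On the other hand, $F_n$ can only increase when missing cells are restored. On a complete tree, its average over the automorphisms of $\dT_n$ is at most $1$, again by induction. To see this, realize a uniform automorphism as two independent uniform automorphisms of the subtrees of $2$ and $3$, followed by an exchange of these subtrees with probability $1/2$. The exchange preserves the product $F_n^{(2)}F_n^{(3)}$, whose mean is at most $1$, and at most one of the two orders of $(X_2,X_3)$ belongs to $\mathcal D(X_1)$. Thus $\dE[F_n]\leq1$ under $\bs{H_0}$. In an imitable model we obtain $\dE[V_n(X_1)]\leq1$ for all $n$, that is, $V_\infty(X_1)=1$ almost surely.

Finally, if $b_0=b_1$, changing $x$ translates $K(x;\cdot)$ along the diagonal, so that $\iint\overline K(x;y,z)\,dy\,dz=1+d$ for all $x$. If $s(1+d)\leq1$, all the $V_n$ are equal to $1$. Otherwise $V_1>1$ everywhere.\eop

\end{document}
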